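# Policy Optimization with a Replayable Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

In parameter-based Policy Optimization (PO), the mediator between a hyperpolicy and its return is a policy parameter that the agent samples itself. Existing regret analyses require a fresh sample in every round. We ask what changes if the agent may discard a sampled parameter or run it again. For every set of $K$ hyperpolicies and every horizon $n$, we define a *replay capacity* $\kappa_n$ and prove that the minimax expected regret lies between $\kappa_n\sqrt n/5$ and $\widetilde{\mathcal O}((1+\kappa_n)\sqrt{n\log K})$. This capacity is governed by the Rényi divergence of order $3/2$, in place of the order $2$ familiar from importance sampling. In particular, bounded divergences of order $3/2$ give $\widetilde{\mathcal O}(\sqrt{n\log K})$ regret and no smaller order does, while agents that always sample afresh can be forced to suffer $\Omega(n^{2/3})$. For two hyperpolicies at Hellinger distance $H$, the minimax regret is $\Theta(H^2\sqrt n)$, against $\Omega(H\sqrt n)$ with fresh samples.

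## 1 Introduction

Policy Optimization (PO, Deisenroth, Neumann, and Peters 2013) searches a parametric family for a controller with high expected return. In its parameter-based form (Sehnke et al. 2008), the agent chooses a *hyperpolicy*, draws a policy parameter from it, and runs the resulting policy. Papini et al. (2019) and Metelli et al. (2021) study this interaction as an online learning problem, and the latter call the observed intermediate variable the *mediator*. Since its law is known, one sample is informative about many hyperpolicies.

The known $\sqrt n$ guarantees measure this information through second moments of importance weights. The bounds in these two papers depend on the exponentiated 2-Rényi divergence. Eldowa et al. (2024) sharpen this to a $\chi^2$-capacity, and nearly matching lower bounds are available for several policy sets (Eldowa et al. 2023, 2024).

These lower bounds concern agents that draw a new mediator in every round. The restriction is unavoidable when nature generates the mediator. In parameter-based PO, however, the agent generates it, and can keep a promising parameter or throw one away untested. *What is the optimal regret against the best hyperpolicy when the agent may do so?* To our knowledge, this question has not been studied.

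We give three results.

- **Arbitrary hyperpolicy sets.** We determine the minimax regret up to logarithmic factors and an additive $\sqrt n$ term (Theorems 3.2 and 5.1). The additive term is absorbed as soon as two of the hyperpolicies are at constant total variation distance.
- **Bounded Rényi divergences.** Under a bound of order $\alpha\in(1,2]$, the optimal exponent of $n$ is $\max\{2-\alpha,1/2\}$. With fresh samples it is at least $1/\alpha$, which is strictly larger for every $\alpha<2$ (Theorem 5.2).
- **Two hyperpolicies.** We determine the minimax regret up to universal constants, however close the two are (Theorem 5.4).

Section 2 fixes the notation. Section 3 states the problem and the lower bound. Section 4 develops a search procedure based on replay, and Section 5 derives the regret guarantees. Sections 6 and 7 cover related works and limitations. All proofs are in the appendices.

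## 2 Preliminaries

**Mathematical Background.** We identify distributions with their densities with respect to a common dominating measure, which we omit from integrals. We write $x_\pm=\max\{\pm x,0\}$, and $g(G)=\int_G g$ and $|g|=\int g$ for a density $g\ge0$. For $\alpha>1$, the exponentiated Rényi divergence is
$$d_\alpha(p\|q)=\Big(\int p^\alpha q^{1-\alpha}\Big)^{1/(\alpha-1)},$$
which is nondecreasing in $\alpha$. The squared Hellinger distance is $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, and $2H^2\le D_{\rm KL}$. The notation $\widetilde{\mathcal O}$ hides powers of $\log n$.

**Parameter-Based Policy Optimization.** Running the policy with parameter $\theta\in\Theta$ produces an independent return in $[0,1]$ with unknown mean $J(\theta)$. An *environment* is any measurable family of such return distributions. No regularity in $\theta$ is assumed. Our lower bounds use Bernoulli returns, which arise from a two-step MDP in which the policy plays action $\theta$ and reaches a rewarding state with probability $J(\theta)$.

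The agent knows $K\ge2$ hyperpolicies $\nu_1,\dots,\nu_K$, which are distributions on $\Theta$. For any distribution $\rho$, let $J(\rho)=\mathbb E_{\theta\sim\rho}J(\theta)$. We denote a best hyperpolicy by $\nu^*=\nu_{k^*}$ and set $J^*=J(\nu^*)$. For a probability vector $\lambda$, let $\nu_\lambda=\sum_k\lambda_k\nu_k$.

## 3 Online Policy Optimization with Replay

In each round $t\in[n]$, the agent runs a parameter $\theta_t$ and observes the return. Its regret is
$$R(n)=nJ^*-\sum_{t=1}^nJ(\theta_t).$$
A *proper* agent selects an index $k_t$ and runs a fresh draw $\theta_t\sim\nu_{k_t}$, as in Metelli et al. (2021). An *improper* agent chooses $\theta_t$ by any randomized rule based on the history. Let $\mathfrak R_n^{\rm prop}$ and $\mathfrak R_n$ be the minimax values of $\mathbb ER(n)$ for the two classes, so that $\mathfrak R_n\le\mathfrak R^{\rm prop}_n$.

Our lower bounds on $\mathfrak R_n$ allow arbitrary parameters. Our algorithms only run parameters drawn from the hyperpolicies, using the freedom to discard a draw (rejection sampling) and to replay an earlier one.

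Define the *excess mass* at level $W$ and the *replay capacity* by
$$E_W(\lambda)=\sum_k\lambda_k\int(\nu_k-W\nu_\lambda)_+,\qquad \kappa_n=\sup_{\lambda}\ \sup_{1\le W\le n}(\sqrt W-1)\,E_W(\lambda).$$
To interpret $\kappa_n$, consider
$$I_n=\sup_\lambda\sum_k\lambda_k\int\nu_k\sqrt{\min\{\nu_k/\nu_\lambda,\,n\}},\qquad C_{\chi^2}=\sup_\lambda\sum_k\lambda_kd_2(\nu_k\|\nu_\lambda)-1 .$$
Without the truncation at $n$, the integral in $I_n$ equals $\sqrt{d_{3/2}(\nu_k\|\nu_\lambda)}$. The quantity $C_{\chi^2}$ is the capacity of Eldowa et al. (2024), whose proper algorithm has regret $\mathcal O(\sqrt{C_{\chi^2}\,n\log K}+\log K)$.

**Proposition 3.1.** *The replay capacity has the following properties.*

*(a) $\kappa_n\le I_n\le\sqrt2\,(1+\kappa_n)(1+\log n)$.*

*(b) $\kappa_n\le\frac12\sqrt{C_{\chi^2}}$.*

*(c) If $d_\alpha(\nu_k\|\nu_j)\le v$ for all $j,k$ and some $\alpha\in(1,3/2]$, then $\kappa_n\le v^{\alpha-1}n^{3/2-\alpha}$.*

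*(d) If $n\ge2$ and two hyperpolicies are at total variation distance $\delta$, then $\kappa_n\ge\delta^2/36$.*

### 3.1 A Regret Lower Bound for Every Hyperpolicy Set

**Theorem 3.2.** *For every hyperpolicy set and every $n\ge1$,*
$$\mathfrak R_n\ge\tfrac15\,\kappa_n\sqrt n .$$

The usual construction raises the return on a set favored by one hyperpolicy. This is not enough here, because an agent that finds the set can earn much more than $J^*$. We therefore also lower the return wherever such a set might be hidden, by an amount that makes searching unprofitable on average.

## 4 Exploiting Replay

**An Example.** The *needle family* has $\Theta=[K]$ and
$$\nu_k=(1-m)\,\mathrm{Unif}[K]+m\,\delta_k.\tag{1}$$
Suppose one parameter is better than all the others by $\epsilon$. The best hyperpolicy then gains $m\epsilon$ per round. Informally, $n$ rounds suffice to test about $n\epsilon^2$ parameters, so the needle is found with probability about $n\epsilon^2/K$.

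A proper agent needs this probability to be close to one, which leads to regret $m\sqrt{Kn}$. An agent that replays the needle gains $\epsilon$ per round, so probability $m$ is enough. The critical gap becomes $\epsilon=\sqrt{mK/n}$ and the regret becomes $m^{3/2}\sqrt{Kn}$.

**The General Case.** In this example, the unsuccessful tests are free. In general, a sampled parameter may be far worse than what the agent already has. The agent must learn a sampling distribution that is cheap to test and still covers $\nu^*$. Moreover, learning this distribution on all of $\Theta$ at once can be too expensive.

We proceed in stages $\ell=1,2,4,\dots$. Stage $\ell$ works on a weighted region $\phi_\ell:\Theta\to[0,1]$ of mass at most $1/\ell$, magnified by a factor $\ell$. It handles the points at which importance weights are typically moderate and passes the others to the next stage. The cost of stage $\ell$ is of order $\ell$, and so is the factor gained in the probability of success. We therefore run it only with probability about $1/\ell$.

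Fix a known $C\ge1+\kappa_n$ and set
$$L=\lceil2\log_2(8n)\rceil,\quad \Lambda=L+\lceil\log(K+1)\rceil,\quad\Gamma=\lceil48L^2C\rceil,\quad\mathcal D=\{2^{-i}:0\le i<L\}.$$
The agent holds an *incumbent* distribution $\rho$. Let $y(\theta)=J(\theta)-J(\rho)$. A *duel* of a candidate (a parameter or a distribution) takes two rounds. It runs the candidate once and a fresh draw from $\rho$ once, and reports the difference of the returns.

---

**Algorithm 1: IMPROVE$(\rho,\epsilon,m)$**, for $\epsilon,m\in\mathcal D$

Set $\sigma=\epsilon m$, $\;T=32\Lambda\Gamma^2/\sigma^2$, $\;W=\Gamma^2/m^2$ and $\phi_1\equiv1$.

1. Draw $\ell^\dagger\in\{1,2,4,\dots,1/m\}$ with $\Pr(\ell^\dagger=\ell)=1/(2\ell)$. With the remaining probability, return $\rho$.
2. For $\ell=1,2,4,\dots,\ell^\dagger$, run STAGE$(\ell)$ to obtain $\bar g_\ell$ and $\phi_{2\ell}$.
3. For $\ell=\ell^\dagger$, let $\rho_\ell=\bar g_\ell+(1-|\bar g_\ell|)\rho$, and toss a fair coin.
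   - Heads: the only candidate is $\rho_\ell$, and the margin is $\beta=\ell\sigma$.
   - Tails: the candidates are $W$ independent draws from $\rho_\ell$, and the margin is $\beta=\epsilon$.
4. Duel every candidate $32L/\beta^2$ times. Return the first candidate with average at least $3\beta/4$, or $\rho$ if there is none.

---

**Algorithm 2: STAGE$(\ell)$**

Set $S=\{k:\int\phi_\ell\nu_k\le1/\ell\}$, $\;V=\Gamma^2\ell^2$ and $\eta=\ell\sigma/(32V)$. Let $\mu_1$ be uniform on $S\cup\{0\}$. The index $0$ is a null expert, with $g_{t,0}=0$ and $B_{t,0}=0$.

For $t=1,\dots,T$:

1. Compute the mixture and the postponed set:
$$q_t=\sum_{k\in S}\mu_{t,k}\nu_k,\qquad A_t=\Big\{\sum_{k\in S}\mu_{t,k}\min\{\nu_k,Vq_t\}<q_t/2\Big\}.$$
2. For $k\in S$, compute the truncated advice and the bonus:
$$g_{t,k}=\ell\,\phi_\ell\,\mathbb 1_{A_t^c}\min\{\nu_k,Vq_t\},$$
$$B_{t,k}=16L^2\ell\sigma\Big[\ell\int_{A_t}\phi_\ell\nu_k+\frac1m\int\phi_\ell(\nu_k-Wq_t)_+\Big].$$
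3. Let $g_t=\sum_k\mu_{t,k}g_{t,k}$, so that $|g_t|\le1$. With probability $|g_t|$, draw $\theta\sim g_t/|g_t|$, duel it to obtain $Y$, and set $z_{t,k}=Yg_{t,k}(\theta)/g_t(\theta)+B_{t,k}$. Otherwise run nothing and set $z_{t,k}=B_{t,k}$.
4. Update $\mu_{t+1,k}\propto\mu_{t,k}\exp(\eta z_{t,k})$ on $S\cup\{0\}$.

Return $\bar g_\ell=\frac1T\sum_tg_t$ and $\phi_{2\ell}=\phi_\ell\cdot\frac1T\sum_t\mathbb 1_{A_t}$.

---

The first part of the bonus makes the postponed mass of $\nu^*$ shrink from one stage to the next. The second makes $q_t$ cover $\nu^*$ up to a factor $W$.

The *cost* of a call is the sum of $J(\rho)-J(\theta_t)$ over the rounds it uses. We call $(\epsilon,m)$ *good* for $\rho$ if
$$\nu^*(y\ge\epsilon)\ge m\qquad\text{and}\qquad\int\nu^*y_-\le3L\epsilon m.\tag{2}$$

**Lemma 4.1.** *Suppose $4LT\le n$. Then IMPROVE uses at most $4LT$ rounds and has expected cost at most $\frac92LT\sigma$. Its output $\rho'$ satisfies*
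$$\mathbb EJ(\rho')\ge J(\rho)+\frac{\sigma}{192}\,\mathbb 1\{(\epsilon,m)\text{ is good}\}-4ne^{-L}.$$

## 5 Regret Guarantees

PERSIST (Parameter Exploration with Replay via Staged Importance Sampling with Truncation) calls IMPROVE with random arguments at increasingly fine scales.

---

**Algorithm 3: PERSIST**

Set $\rho=\nu_1$. Epoch $i=0,1,\dots$ has scale $\sigma_i=2^{-i}$ and consists of $1152L^3$ slots of $S_i=128L\Lambda\Gamma^2/\sigma_i^2$ rounds each. In each slot:

1. Draw $(\epsilon,m)$ uniformly from $\mathcal D^2$.
2. If $\epsilon m\ge\sigma_i$, let $\rho'=\text{IMPROVE}(\rho,\epsilon,m)$. Otherwise let $\rho'=\rho$.
3. Fill the rest of the slot with draws from $\rho$, then set $\rho\leftarrow\rho'$.

As soon as the next epoch does not fit in the remaining rounds, draw from $\rho$ until the end.

---

**Theorem 5.1.** *For every hyperpolicy set, environment and $n\ge1$, PERSIST satisfies $\mathbb ER(n)\le10^6\,CL^5\sqrt{\Lambda n}$. Hence, for a universal constant $c$,*
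$$\tfrac15\,\kappa_n\sqrt n\ \le\ \mathfrak R_n\ \le\ c\,(1+\kappa_n)\sqrt{n\log(Kn)}\,\log^5(2n).$$

By Proposition 3.1(d), the two sides agree up to logarithmic factors whenever the hyperpolicy set has constant diameter in total variation.

**Bounded Rényi Divergences.** Call a set *$(\alpha,v)$-bounded* if all its pairwise divergences $d_\alpha$ are at most $v$. For $\alpha=2$, this is the perfect mediator feedback of Metelli et al. (2021).

**Theorem 5.2.** *Fix $\alpha\in(1,2]$. Let $n$ be large enough in terms of $\alpha$, and let $10\le v\le n$. The following hold, with constants depending only on $\alpha$.*

*(a) Every $(\alpha,v)$-bounded set has $\mathfrak R_n=\widetilde{\mathcal O}\big(n\,(v/n)^{\min\{\alpha-1,1/2\}}\sqrt{\log K}\big)$.*

*(b) Some $(\alpha,v)$-bounded set with $K=\mathcal O(n^{3/2})$ has $\mathfrak R_n=\Omega\big(n\,(v/n)^{\min\{\alpha-1,1/2\}}\big)$.*

*(c) Some $(\alpha,v)$-bounded set with $K=4n$ has $\mathfrak R^{\rm prop}_n=\Omega\big(n\,(v/n)^{1-1/\alpha}\big)$.*

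Thus $3/2$ is the smallest order that guarantees a $\sqrt n$ rate. For $\alpha=3/2$ and constant $v$, the set in (c) has $\mathfrak R_n=\widetilde{\mathcal O}(\sqrt n)$ and $\mathfrak R_n^{\rm prop}=\Omega(n^{2/3})$.

The improvement requires that the agent generate the mediator. It fails in action-based PO, where divergences are measured between trajectory distributions.

**Proposition 5.3.** *For $\alpha,n,v$ as in Theorem 5.2, there is a one-step MDP with a finite policy set whose trajectory distributions are $(\alpha,v)$-bounded, and on which every agent suffers expected regret $\Omega(n(v/n)^{1-1/\alpha})$ for some reward function. This holds even if the agent chooses its actions freely.*

**Compact Hyperparameter Space.** For an infinite set of hyperpolicies, run PERSIST on a subset that is an $n^{-1/2}$-net in total variation. This adds at most $\sqrt n$ to the regret. For a bounded $d$-dimensional family that is Lipschitz in total variation, $\log K=\mathcal O(d\log n)$. The regret is then $\widetilde{\mathcal O}(\sqrt{vdn})$, where $v$ only needs to bound the divergences of order $3/2$.

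**Two Hyperpolicies.** In this case, both the logarithms and the additive term can be removed.

**Theorem 5.4.** *There is a universal constant $c$ such that, for all $\nu_1,\nu_2$ and $n\ge3$,*
$$\tfrac1{20}H^2(\nu_1,\nu_2)\sqrt n\ \le\ \mathfrak R_n\ \le\ c\,H^2(\nu_1,\nu_2)\sqrt n .$$

For comparison, Eldowa et al. (2023) prove, with Bernoulli environments on a finite outcome set, that proper agents suffer at least $H\sqrt n/13$ once $n\ge1/H^2$.

## 6 Related Works

**Mediator Feedback and Expert Advice.** The model is due to Papini et al. (2019) and Metelli et al. (2021). The closest results are those of Eldowa et al. (2023, 2024), which refine McMahan and Streeter (2009). The idea of a capacity maximized over mixing weights is theirs, and (1) is their $\epsilon$-uniform family. Their lower bounds are for proper agents, and their upper bounds also cover adversarial losses. Drazkowski et al. (2026) give best-of-both-worlds guarantees, again for a learner that cannot select the mediator. Our upper bounds rely on stationary returns.

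**Infinitely Many Arms.** Sampling arms and then pulling them repeatedly is the basic device of infinite-armed bandits (Berry et al. 1997; Chaudhuri and Kalyanakrishnan 2018; Zhu and Nowak 2020). Smoothed regret (Krishnamurthy et al. 2020; Zhu and Mineiro 2022) compares an unrestricted learner with distributions of bounded density. These works start from one reservoir or base measure. Here the sampling distribution must itself be learned, and the bounds depend on the given comparator set.

**Techniques.** STAGE is a variant of Exp4 (Auer et al. 2002), with bonuses in the spirit of Exp4.P (Beygelzimer et al. 2011) and truncated importance weights (Ionides 2008; Papini et al. 2019). Tying the coverage of a policy to its regret also appears in Agarwal et al. (2014). The integrals in $E_W$ are hockey-stick divergences, which arise in approximate rejection sampling (Block and Polyanskiy 2023). Theorem 5.4 uses the classical decomposition of a centered law into centered two-point laws.

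## 7 Discussion and Conclusions

In parameter-based PO, the need for Rényi divergences of order $2$ comes from the rule that every round uses a fresh sample. Without that rule, the critical order is $3/2$.

Three limitations should be noted.

1. The gain concerns expected regret, the criterion of Metelli et al. (2021), and it cannot hold with high probability in general. On the random instance used for Theorem 5.2(c), any agent misses the needle with probability at least $3/4$, and then suffers the proper rate. Improper aggregation rules show a similar gap between expectation and deviation (Audibert 2007).
2. PERSIST establishes a statistical rate. Its constants are large, it needs $n$ and a bound on $\kappa_n$, and it assumes that integrals of the hyperpolicies can be computed.
3. For three or more nearly identical hyperpolicies, $\kappa_n$ is small and the two sides of Theorem 5.1 do not match. We leave this regime open.

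## A Key Lemmas

**Lemma A.1.** *If $0\le X\le M$, then $\big|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX}\big|\le\sqrt{M\,D_{\rm KL}(P\|Q)}$.*

*Proof.* This is standard. By the triangle inequality in $L^2$, the left side is at most $\|\sqrt X(\sqrt P-\sqrt Q)\|_2\le\sqrt{2MH^2(P,Q)}$. ∎

**Lemma A.2.** *Let $\mu_k\ge0$ with $s=\sum_k\mu_k\le1$, and let $q=\sum_k\mu_k\nu_k$. For $1\le W\le n$,*
$$\sum_k\mu_k\int(\nu_k-Wq)_+\le(1+\kappa_n)/\sqrt W.$$

*Proof.* If $sW<1$, the left side is at most $s<1/W$. Otherwise it equals $sE_{sW}(\mu/s)$. Since excess masses are at most one, $\sqrt{sW}\,E_{sW}(\mu/s)\le\kappa_n+1$, and the claim follows from $\sqrt s\le1$. ∎

**Lemma A.3.** *Suppose $4LT\le n$, and condition on the history before STAGE$(\ell)$. For each $k\in S\cup\{0\}$, there is a random variable $X_k$ with $\mathbb EX_k\le2$ and $\Pr(X_k>2)\le e^{-L}$ such that*
$$\frac1T\sum_t\Big(\int g_{t,k}\,y+B_{t,k}\Big)\le\int\bar g_\ell\,y+(1+X_k)\,\ell\sigma.\tag{3}$$

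*Proof.* Note that $V\le W\le T\le n$ and $\ell\sigma\le\epsilon\le1$.

*Average bonus.* On $A_t$ we have $q_t/2<\sum_{k\in S}\mu_{t,k}(\nu_k-Vq_t)_+$. Lemma A.2 then gives $q_t(A_t)\le2C/\sqrt V$. Applying the lemma again at level $W$,
$$\sum_k\mu_{t,k}B_{t,k}\le16L^2\ell\sigma\Big[\frac{2C\ell}{\sqrt V}+\frac{C}{m\sqrt W}\Big]=\frac{48L^2C}{\Gamma}\,\ell\sigma\le\ell\sigma.\tag{4}$$

*Moments.* By the definition of $A_t$,
$$g_t\ge\tfrac12\,\ell\,\phi_\ell\,\mathbb 1_{A_t^c}\,q_t,\tag{5}$$
so $g_{t,k}\le2Vg_t$. By the definition of $S$, we have $|g_{t,k}|\le1$ and $0\le B_{t,k}\le16L^2(\ell\sigma+\epsilon)\le\sqrt V$. Writing $\mathbb E_t$ for the expectation given the past,
$$\bar z_{t,k}:=\mathbb E_tz_{t,k}=\int g_{t,k}\,y+B_{t,k},\qquad|z_{t,k}|\le3V,\qquad\mathbb E_tz_{t,k}^2\le2\int\frac{g_{t,k}^2}{g_t}+2V\le6V.$$

*Exponential weights.* Let $r_{t,k}=\bar z_{t,k}-\sum_j\mu_{t,j}\bar z_{t,j}$. We have $6V\eta\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore
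$$\mathbb E_t\frac{\mu_{t,k}}{\mu_{t+1,k}}=\sum_j\mu_{t,j}\,\mathbb E_te^{\eta(z_{t,j}-z_{t,k})}\le1-\eta r_{t,k}+24V\eta^2\le\exp(-\eta r_{t,k}+32V\eta^2).$$
Hence $\mu_{t+1,k}^{-1}\exp\big(\sum_{s\le t}(\eta r_{s,k}-32V\eta^2)\big)$ is a supermartingale with initial value at most $K+1$.

Set $X_k=(T\ell\sigma)^{-1}\sum_tr_{t,k}$. Since $\eta T\ell\sigma=32V\eta^2T=\Lambda$ and $\mu_{T+1,k}\le1$, we obtain $\mathbb Ee^{\Lambda(X_k-1)}\le K+1$. Jensen's and Markov's inequalities give the two bounds on $X_k$. Inequality (3) follows from the definition of $X_k$ and (4). ∎

## B Proofs and Derivations

### B.1 Proofs of Section 3

**Proof of Proposition 3.1.** Write $w_k=\nu_k/\nu_\lambda$, so that $E_W(\lambda)=\sum_k\lambda_k\int\nu_\lambda(w_k-W)_+$.

(a) For $W\le n$, we have $\sqrt W(w-W)_+\le w\sqrt{\min\{w,n\}}$, which gives the first inequality. For the second, draw $k\sim\lambda$ and $\theta\sim\nu_k$. Since $(w-W)_+\ge w/2$ when $w>2W$, Lemma A.2 gives
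$$\Pr(w_k(\theta)>s^2)\le2E_{s^2/2}(\lambda)\le2\sqrt2\,(1+\kappa_n)/s\qquad\text{for }\sqrt2\le s\le\sqrt n.$$
Integrate over $s\in[0,\sqrt n]$, bounding the probability by one for $s<\sqrt2$.

(b) For $W>1$, we have $(w-W)_+\le(w-1)^2/(4(W-1))$. Since $E_W\le1$, it follows that $(\sqrt W-1)^2E_W^2\le(W-1)E_W\le C_{\chi^2}/4$.

(c) Convexity of $x^{1-\alpha}$ gives $\int\nu_k^\alpha\nu_\lambda^{1-\alpha}\le v^{\alpha-1}$. Since $(w-W)_+\le w^\alpha W^{1-\alpha}$, we get $\sqrt WE_W\le v^{\alpha-1}W^{3/2-\alpha}$.

(d) Let $\lambda$ be uniform on the pair. Then $E_1=\delta/2$ and $E_W\ge\delta/2-(W-1)$. For $W=1+\delta/4$, we have $E_W\ge\delta/4$ and $\sqrt W-1\ge\delta/9$. ∎

**Proof of Theorem 3.2.** Fix an agent, a vector $\lambda$ and $W\in(1,n]$. Let
$$G_k=\{\nu_k>W\nu_\lambda\},\qquad\psi=\sum_k\lambda_k\mathbb 1_{G_k}.$$
We have $\psi\le1/W$. Indeed, $\nu_\lambda\ge W\psi\nu_\lambda$, and $\psi=0$ wherever $\nu_\lambda=0$.

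Set $h=(\sqrt W-1)/2$ and $\epsilon=2h/(5\sqrt n)\le1/5$. Consider Bernoulli environments with means
$$J_0=\tfrac12-\epsilon W\psi,\qquad J_k=J_0+\epsilon\mathbb 1_{G_k},$$
which all lie in $[0.3,0.7]$. Let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the history, and let $\bar{\mathbb P}=\sum_k\lambda_k\mathbb P_k$. Let $N_k\le n$ count the rounds with $\theta_t\in G_k$, and let
$$Z=\sum_k\lambda_kN_k=\sum_t\psi(\theta_t)\le n/W.$$

The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. The chain rule and convexity therefore give
$$D_{\rm KL}(\mathbb P_0\|\mathbb P_k)\le\frac{25}4\epsilon^2\,\mathbb E_0N_k=\frac{h^2}n\,\mathbb E_0N_k,\qquad D_{\rm KL}(\mathbb P_0\|\bar{\mathbb P})\le\frac{h^2}n\,\mathbb E_0Z.$$
Applying Lemma A.1 to $N_k$ and to $Z$ yields
$$\mathbb E_kN_k\le(1+h)^2\,\mathbb E_0N_k,\qquad\bar{\mathbb E}Z\ge(1-h/\sqrt W)^2\,\mathbb E_0Z.$$
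Since $\sqrt W-h=1+h$, these imply $\sum_k\lambda_k\mathbb E_kN_k\le W\bar{\mathbb E}Z$. The agent's expected total return, averaged over $k\sim\lambda$, is thus
$$\frac n2+\epsilon\Big(\sum_k\lambda_k\mathbb E_kN_k-W\bar{\mathbb E}Z\Big)\le\frac n2.$$
On the other hand, $\int\psi\nu_\lambda=\sum_k\lambda_k\nu_\lambda(G_k)$, so
$$\sum_k\lambda_kJ_k(\nu_k)=\frac12+\epsilon\sum_k\lambda_k\big(\nu_k(G_k)-W\nu_\lambda(G_k)\big)=\frac12+\epsilon E_W(\lambda).$$
Some environment therefore has expected regret at least $n\epsilon E_W(\lambda)=\frac15\sqrt n(\sqrt W-1)E_W(\lambda)$. Take the supremum over $\lambda$ and $W$. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 4.1.** There are at most $L$ stages, each with at most $T$ duels. Step 4 also uses at most $T$ duels. The call therefore takes at most $2T(L+1)\le4LT$ rounds.

The stages do not depend on $\ell^\dagger$ or on the coin. For the analysis, we generate all stages $\ell=1,2,\dots,1/m$ independently of these two variables, and let the algorithm see only those with $\ell\le\ell^\dagger$.

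*Cost.* Inequality (3) for the null expert gives $\mathbb E\int\bar g_\ell\,y\ge-3\ell\sigma$. Stage $\ell$ thus has expected cost at most $3T\ell\sigma$, and it is run with probability at most $1/\ell$.

Since $\mathbb E_\rho\,y=0$, we have $\mathbb E_{\rho_\ell}\,y=\int\bar g_\ell\,y$. Given $\ell^\dagger=\ell$ and the coin, the number of duels in Step 4 is deterministic, so their expected cost is also at most $3T\ell\sigma$. Each $\ell$ contributes at most $3T\sigma+\frac32T\sigma$, which proves the cost bound.

*Tests.* By Hoeffding's inequality, the average of a candidate's duels deviates from its mean by $\beta/4$ or more with probability at most $2e^{-L}$. There are at most $n$ candidates. If no such deviation occurs, every candidate that improves on $\rho$ by at least $\beta$ passes, and every passing candidate improves on $\rho$ by at least $\beta/2$.

Let $G=\{y\ge\epsilon\}$ and define
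$$U=\sum_\ell\frac1{4\ell}\Big[\ell\sigma\,\mathbb 1\Big\{\int\bar g_\ell\,y\ge\ell\sigma\Big\}+\frac\epsilon2\Big(1-(1-\bar g_\ell(G))^W\Big)\Big]\ge0.$$
The two terms account for the improvement guaranteed by accurate tests after heads and after tails. An inaccurate test can lower the improvement by at most $2$ relative to this guarantee. Hence
$$\mathbb EJ(\rho')-J(\rho)\ge\mathbb EU-4ne^{-L}.$$

*Good pairs.* Assume (2). By Lemma A.3, with probability at least $1-Le^{-L}\ge1/2$, we have $X_{k^*}\le2$ in every stage in which $k^*\in S$. It suffices to show that $U\ge\sigma/96$ on this event. If $\int\bar g_\ell\,y\ge\ell\sigma$ for some $\ell$, then $U\ge\sigma/4$. So suppose that this happens for no $\ell$.

Consider a stage with $k^*\in S$, and let $\tau_\ell=\frac1T\sum_t\int\phi_\ell(\nu^*-Wq_t)_+$. Since $g_{t,k^*}\le\ell\nu^*$, condition (2) gives $\int g_{t,k^*}\,y\ge-3L\ell\sigma$. Then (3) and $L\ge4$ yield
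$$\frac1T\sum_tB_{t,k^*}\le(3L+4)\ell\sigma\le4L\ell\sigma.$$
By the definition of the bonus, this reads
$$\ell\int\phi_{2\ell}\,\nu^*+\frac{\tau_\ell}m\le\frac1{4L}.\tag{6}$$
In particular $\int\phi_{2\ell}\,\nu^*\le1/(2\ell)$, so $k^*\in S$ in the next stage too. As $S=[K]$ in the first stage, (6) holds for all $\ell$.

Combine (5) with $Wq_t\ge\nu^*-(\nu^*-Wq_t)_+$, integrate over $G$, and average over $t$. This gives
$$\bar g_\ell(G)\ge\frac{\ell x_\ell}{2W},\qquad\text{where }x_\ell=\Big(\int_G(\phi_\ell-\phi_{2\ell})\,\nu^*-\tau_\ell\Big)_+\le\frac1\ell.$$
Therefore $1-(1-\bar g_\ell(G))^W\ge1-e^{-\ell x_\ell/2}\ge\ell x_\ell/3$. By telescoping and (6),
$$\sum_\ell x_\ell\ge\nu^*(G)-\int\phi_{2/m}\,\nu^*-\sum_\ell\tau_\ell\ge m-\frac m2-\frac m4=\frac m4.$$
Thus $U\ge\frac{\epsilon}{24}\sum_\ell x_\ell\ge\sigma/96$. ∎

### B.3 Proofs of Section 5

**Proof of Theorem 5.1.** Epoch $i$ has length $n_i=n_0/\sigma_i^2$, where $n_0=384^2L^4\Lambda\Gamma^2$. In an epoch that is run, every call has $4LT\le S_i\le n$, so Lemma 4.1 applies. Moreover, $\sigma_i\ge384L^2/\sqrt n$. Since $2^{-L}\le(8n)^{-2}$, it follows that
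$$6\cdot2^{-L}\le\sigma_i,\qquad4ne^{-L}\le\gamma L\sigma_i,\qquad\text{where }\gamma=\frac1{576L^3}.\tag{7}$$
Let $\Delta=J^*-J(\rho)$ at the start of a slot. This quantity may be negative.

*A good pair exists when $\Delta\ge3L\sigma_i$.* Let $P=\int\nu^*y_+$. Since $P-\int\nu^*y_-=\Delta$, we have $P\ge\Delta$ and $\int\nu^*y_-\le P$.

Let $\sigma^*$ be the largest product $\epsilon m$ over pairs in $\mathcal D^2$ with $\nu^*(y\ge\epsilon)\ge m$, or $0$ if there is no such pair. Dyadic rounding gives
$$y_+\le2^{1-L}+\sum_{\epsilon\in\mathcal D}\epsilon\,\mathbb 1\{y\ge\epsilon\},\qquad\epsilon\,\nu^*(y\ge\epsilon)\le2\sigma^*+\epsilon2^{1-L}\quad(\epsilon\in\mathcal D).$$
Together with (7), this gives $P\le2L\sigma^*+6\cdot2^{-L}\le2L\sigma^*+P/3$, that is, $P\le3L\sigma^*$. The maximizing pair is therefore good, and $\sigma^*\ge\Delta/(3L)\ge\sigma_i$.

*Drift.* This pair is drawn with probability $L^{-2}$. By Lemma 4.1 and (7), the gap $\Delta'$ after the slot satisfies, for every value of $\Delta$,
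$$\mathbb E[\Delta'\mid\rho]\le\Delta-\gamma(\Delta-3L\sigma_i)+\gamma L\sigma_i.$$
Hence $\mathbb E\Delta'-4L\sigma_i\le(1-\gamma)(\mathbb E\Delta-4L\sigma_i)$.

Suppose $\mathbb E\Delta\le12L\sigma_i$ at the start of epoch $i$, which is true for $i=0$. The same bound then holds throughout the epoch. After its $2/\gamma$ slots,
$$\mathbb E\Delta\le(4+8e^{-2})L\sigma_i\le12L\sigma_{i+1}.$$
By induction, the bound holds in all epochs.

*Summation.* The expected cost of a call in epoch $i$ is at most $144L\Lambda\Gamma^2/\sigma_i\le2\sigma_iS_i$. The expected regret of the epoch is thus at most $(12L+2)\sigma_in_i\le13L\sqrt{n_0n_i}$. Since $n_i=4^in_0\le n$, the completed epochs contribute at most $26L\sqrt{n_0n}$.

If epoch $j$ is the first that does not fit, at most $\min\{n_j,n\}\le\sqrt{n_jn}$ rounds remain. They contribute at most $12L\sigma_j\sqrt{n_jn}=12L\sqrt{n_0n}$. The total is at most $38\cdot384\,L^3\Gamma\sqrt{\Lambda n}$, and $\Gamma\le49L^2C$. The two-sided statement follows by taking $C=1+\kappa_n$ and using Theorem 3.2. ∎

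**Proof of Theorem 5.2.** Part (a) follows from Theorem 5.1, Proposition 3.1(c), and the monotonicity of $d_\alpha$ in $\alpha$.

For the other parts, we use the needle family (1) with $m\le1/2$ and $mK\ge2$. For $j\ne k$, the ratio $\nu_k/\nu_j$ exceeds one only at $\theta=k$, where $\nu_k\le2m$ and $\nu_j\ge1/(2K)$. For uniform $\lambda$, we have $E_W(\lambda)\ge m-W/K$. Hence
$$d_\alpha(\nu_k\|\nu_j)^{\alpha-1}\le1+2m(4mK)^{\alpha-1},\qquad\kappa_n\ge\frac m2\Big(\sqrt{\min\{n,mK/2\}}-1\Big).\tag{8}$$
Let $c_\alpha=(1-2^{1-\alpha})/32$, so that $1+32c_\alpha v^{\alpha-1}\le v^{\alpha-1}$.

(b) If $\alpha\le3/2$, take $m=c_\alpha(v/n)^{\alpha-1}$ and $K=\lceil2n/m\rceil$. Then $2n\le mK\le4n$, so (8) shows that the set is $(\alpha,v)$-bounded and that $\kappa_n\ge m(\sqrt n-1)/2$.

If $\alpha>3/2$, take $m=1/2$ and $K=\lfloor v\rfloor-1\ge9$. All density ratios are at most $K+1\le v$, and $\kappa_n\ge(\sqrt K/2-1)/4=\Omega(\sqrt v)$. In both cases, apply Theorem 3.2.

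(c) Take $K=4n$ and $m=c_\alpha(v/n)^{1-1/\alpha}$. For large $n$ we have $mK\ge2$, and (8) gives $d_\alpha^{\alpha-1}\le1+32m^\alpha n^{\alpha-1}\le v^{\alpha-1}$.

Let the return be $\mathbb 1\{\theta=k^*\}$, with $k^*$ uniform. A proper agent has expected regret $m\,\mathbb E\#\{t:k_t\ne k^*\}$. Consider its run when all returns are zero. This run involves at most $2n$ indices $k_t,\theta_t$, so it avoids $k^*$ with probability at least $1/2$. On that event it coincides with the true run. The expected regret is therefore at least $mn/2$. ∎

**Proof of Proposition 5.3.** Let $m$ be as in part (c) above, with $n$ large enough that $mn\ge1$, and let $K=\lceil8mn\rceil$. With probability $1-m$, the initial state has a single action and zero reward. With probability $m$, it is a special state with $K$ actions, where policy $k$ plays $\frac12\delta_k+\frac12\mathrm{Unif}[K]$. The trajectory distributions satisfy
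$$d_\alpha^{\alpha-1}\le1+m(K+1)^{\alpha-1}\le1+10m^\alpha n^{\alpha-1}\le v^{\alpha-1}.$$

Give reward one to a uniformly random action of the special state, and zero to the others. Then $J^*\ge m/2$. On its $j$-th visit to the special state, any agent plays the rewarding action with probability at most $j/K$. Its expected reward per round is thus at most $m(1+mn)/K\le m/4$, and its regret is at least $mn/4$. ∎

**Proof of Theorem 5.4.** Let $\bar\nu=(\nu_1+\nu_2)/2$ and $f=(\nu_1-\nu_2)/(\nu_1+\nu_2)$, with $f=0$ where $\bar\nu=0$. The two hyperpolicies are $(1\pm f)\bar\nu$. The quantity $\chi=\int f^2\bar\nu$ satisfies $H^2\le\chi\le2H^2$. We may assume $\chi>0$.

*Lower bound.* Let $s$ be a uniform sign and $\epsilon=1/(10\sqrt n)$. Use Bernoulli returns with mean
$$J_s=\tfrac12+\epsilon\big(sf-f^2/2\big)\in[0.35,0.55].$$
The hyperpolicy $(1+sf)\bar\nu$ has expected return $\frac12+\epsilon\chi/2$ on average over $s$.

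Let $\mathbb P_\pm$ be the laws of the history. Let $X=\sum_tf(\theta_t)$ and $Q=\mathbb E\sum_tf(\theta_t)^2$, where $\mathbb E$ also averages over $s$. In either direction, the divergence between the two return laws at $\theta$ is at most $25\epsilon^2f(\theta)^2$. Averaging the two chain rules gives $2H^2(\mathbb P_+,\mathbb P_-)\le Q/(4n)$. By Cauchy–Schwarz,
$$\mathbb E[sX]\le\sqrt{\mathbb EX^2}\,\Big(\frac12\int\frac{(\mathbb P_+-\mathbb P_-)^2}{\mathbb P_++\mathbb P_-}\Big)^{1/2}\le\sqrt{nQ}\,\sqrt{2H^2(\mathbb P_+,\mathbb P_-)}\le\frac Q2.$$
The agent's expected total return is $n/2+\epsilon(\mathbb E[sX]-Q/2)\le n/2$. Hence $\mathfrak R_n\ge\chi\sqrt n/20$.

*Upper bound: reduction to two parameters.* Let $z=\int f_+\bar\nu=\int f_-\bar\nu$. For $\theta^+\in\{f>0\}$ and $\theta^-\in\{f<0\}$, write $a=f(\theta^+)$ and $b=-f(\theta^-)$. Before the first round, draw a pair from the density
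$$\frac{a+b}z\,\bar\nu(\theta^+)\,\bar\nu(\theta^-),$$
whose total mass is $\bar\nu(f\ne0)$. With the remaining probability, draw one parameter from $\bar\nu$ conditioned on $f=0$ and run it in every round. In that case, set $a,b$ and the quantities $p,\beta,d$ below to zero.

Choosing $\theta^+$ with weight $b/(a+b)$ and $\theta^-$ with weight $a/(a+b)$ reproduces the law $\bar\nu$. Let
$$d=J(\theta^+)-J(\theta^-),\qquad p=\frac{\min\{a,b\}}{a+b},\qquad\beta=\max\{a,b\}.$$
Then $p\beta=ab/(a+b)$, which gives
$$J^*=J(\bar\nu)+\Big|\int fJ\bar\nu\Big|\le J(\bar\nu)+\mathbb E\big[p\beta|d|\big],\qquad\mathbb E[p\beta^2]\le\mathbb E[ab]=\chi.$$

With probability $2p$, run a two-armed bandit algorithm on the pair. Otherwise, run the parameter of larger weight in every round. Let $A$ be the expected total return of the bandit algorithm minus $n(J(\theta^+)+J(\theta^-))/2$. The agent's expected total return is $nJ(\bar\nu)+\mathbb E[2pA]$, so its regret is at most $\mathbb E[p(n\beta|d|-2A)]$. It remains to choose the bandit algorithm so that, for a universal $c'$,
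$$n\beta|d|-2A\le c'\beta^2\sqrt n.\tag{9}$$

*Case $\beta>1/25$.* Use MOSS, whose expected regret on two arms with rewards in $[0,1]$ is at most $49\sqrt{2n}$ (Audibert and Bubeck 2009). Then $2A\ge n|d|-98\sqrt{2n}$, and (9) follows from $1/25<\beta\le1$.

*Case $\beta\le1/25$.* Let $N$ be the largest odd integer not exceeding $n/3$, so that $N\ge n/9$. Run each parameter $N$ times, and randomly round each of the $N$ differences of returns to a sign with the same mean. Then commit to the parameter favored by the majority.

This gives $2A=(n-2N)\,|d|\,F(|d|)$, where $F(x)$ is the expected majority of $N$ independent signs with mean $x$. We have $F(0)=0$ and
$$F'(x)=N\binom{N-1}{(N-1)/2}2^{1-N}(1-x^2)^{(N-1)/2}.$$
This derivative is nonnegative on $[0,1]$ and at least $\sqrt{N/(2e)}$ on $[0,N^{-1/2}]$. Hence $F(x)\ge\frac25\min\{1,x\sqrt N\}$, and
$$2A\ge\frac{n|d|}{25}\min\{1,|d|\sqrt n\}.$$
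If $|d|\sqrt n\ge1$, the left side of (9) is nonpositive. Otherwise it is at most $n\beta|d|-n^{3/2}d^2/25\le\frac{25}4\beta^2\sqrt n$. ∎
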